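# On the Sample Complexity of Whitening with Adaptive Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional Gaussian can be whitened to accuracy $\varepsilon$ from $\Theta(d/\varepsilon^2)$ samples, however large its condition number $\kappa$ is. Many sensors and adaptive circuits, however, record only a few linear projections of each sample. We determine the sample complexity when $k$ projections per sample are chosen adaptively. For every $1\le k\le d$, it is
$$
\Theta\left(\frac{d^2}{k^2}\left[\frac{d}{\varepsilon^2}+\frac{(d-k)\log\kappa}{\log\frac{2d}{d-k}}\right]\right),
$$
with absolute constants. With one projection per sample, every halving of the condition number therefore costs $\Theta(d^3)$ samples. The dependence on $\kappa$ persists even if a single dimension is hidden. For $k\le d/2$, non-adaptive projections need $\Theta(\kappa^2d^3/(k^2\varepsilon^2))$ samples, and selecting coordinates adaptively does no better. Our main tool is a Hardy inequality that limits how fast the Fisher information of a posterior can grow.

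## 1 Introduction

Whitening maps data linearly so that its covariance becomes the identity. It is used to preprocess features and to precondition optimizers, and it is a standard model of sensory adaptation. Whitening requires the covariance to be known to *relative* accuracy, so directions of small variance count as much as directions of large variance. With complete samples this is harmless: the empirical covariance is affine equivariant, and the condition number plays no role.

The situation changes when each sample is seen only through $k<d$ linear measurements. Azizyan et al. (2018) studied independent, uniformly random projections. They showed that, up to logarithms, $d^3/(k^2\varepsilon^2)$ samples are necessary and sufficient for *additive* error $\varepsilon\|\Sigma\|$. Converting this into a whitening guarantee costs a factor $\kappa^2$.

This leaves two questions open. Can a learner that chooses its projections from past observations improve on the factor $d^3/k^2$? Can it remove the dependence on $\kappa$, as complete samples do? We answer both by finding the optimal sample complexity for every $k$.

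Our contributions are:

- We show that layers of gain adjustments along random projections whiten with $O\big(\frac{d^3}{k^2}(\log\kappa+\varepsilon^{-2})\big)$ samples (see Section 4.1).
- We give a faster method for $k$ close to $d$, which builds the hidden subspace from earlier samples (see Section 4.2).
- We prove that no adaptive learner beats these two methods by more than a constant factor (see Sections 4.3 and 4.4).
- We prove that, for $k\le d/2$, the factor $\kappa^2$ is unavoidable for non-adaptive projections and for adaptively selected coordinates (see Section 4.4).

Table 1 summarizes the results.

| Projections per sample | Samples needed for whitening |
|---|---|
| non-adaptive, $k\le d/2$ | $\Theta\big(\frac{d^3}{k^2}\cdot\frac{\kappa^2}{\varepsilon^2}\big)$ |
| adaptive coordinates, $k\le d/2$ | $\Omega\big(\frac{d^3}{k^2}\cdot\frac{\kappa^2}{\varepsilon^2}\big)$ |
| adaptive, $k\le d/2$ | $\Theta\big(\frac{d^3}{k^2}\big(\frac1{\varepsilon^2}+\log\kappa\big)\big)$ |
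| adaptive, $k=d-m$ with $1\le m<d/2$ | $\Theta\big(\frac d{\varepsilon^2}+\frac{m\log\kappa}{\log(2d/m)}\big)$ |
| complete samples (classical) | $\Theta\big(\frac d{\varepsilon^2}\big)$ |

*Table 1.* **Adaptivity reduces the cost of ill-conditioning from $\kappa^2$ to $\log\kappa$, and no further.**

## 2 Related Work

The closest work is Azizyan et al. (2018). We use their debiased back-projection estimator and analyze it without logarithmic factors. Their lower bound concerns uniformly random projections. Lounici (2014) treats randomly missing coordinates, and Chen et al. (2015) recover structured covariances from quadratic measurements. Gonen et al. (2016) and Saad-Falcon et al. (2025) allow adaptive measurements, with the goal of finding principal components. These guarantees are additive or concern the top of the spectrum.

Several whitening methods use only low-dimensional marginals. Duong et al. (2023) show that adjusting gains along $d(d+1)/2$ suitable fixed directions whitens any input. Shah and Detherage (2024) analyze the repeated orthogonalization of random pairs. Draxler et al. (2023) follow a Gaussian covariance through layers that normalize marginals in a random basis, and obtain the progress per layer by averaging over the basis. We use this kind of averaging in Section 4.1. The theorems in these three works assume exact second moments, whereas we count samples.

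Repeated additive estimation as a way to reduce a condition number is due to Kamath et al. (2019) in private estimation; see also Biswas et al. (2020). Our first algorithm combines their recursion with the estimator above. A related multiscale method is used for quantum states by Chen et al. (2023).

Our lower bounds start from the additivity of Fisher information behind the van Trees inequality (Gill and Levit, 1995), which Barnes et al. (2020) apply under interactive constraints. Such arguments bound the information in one observation uniformly. Here that information depends on how much the learner already knows, so a uniform bound does not give the $\log\kappa$ term. We control this dependence with the divergence identity behind the Efron–Morris estimator (Efron and Morris, 1972; Stein, 1974). To our knowledge, the resulting lower bounds and the algorithm of Section 4.2 are new.

## 3 Fundamentals of Whitening from Projections

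### 3.1 Model

Let $x_1,\dots,x_n$ be independent samples from $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma$ belongs to
$$
\mathcal C_\kappa=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}.
$$
In round $t$, the learner chooses $A_t\in\mathbb R^{d\times k}$ and observes only
$$
y_t=A_t^\top x_t .
$$
Only the column space of $A_t$ matters, so we may take its columns to be orthonormal. We write $m=d-k$ for the number of hidden dimensions.

The history $\mathcal H_t$ consists of the learner's random seed and $y_1,\dots,y_t$. After $n$ rounds, the learner outputs a positive definite matrix $\hat\Sigma$. Our algorithms output $I$ if their estimate is not positive definite.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Measuring accuracy

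The relative error of the output is
$$
\mathcal E=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I .
$$
A learner **whitens to accuracy $\varepsilon$** if $\|\mathcal E\|\le\varepsilon$. It **preconditions to level $\kappa'$** if the covariance of $\hat\Sigma^{-1/2}x$ has condition number at most $\kappa'$. Accuracy $\varepsilon\le1/2$ implies level $3$.

Every guarantee is required to hold with probability at least $2/3$ for each $\Sigma\in\mathcal C_\kappa$.

### 3.3 Choosing projections

We distinguish three kinds of learners:

- A *non-adaptive* learner determines all $A_t$ from its seed.
- A *menu* learner determines from its seed a list of at most $e^d$ matrices for each round. It then picks $A_t$ from that list using $\mathcal H_{t-1}$. This includes every rule for selecting $k$ coordinates. It also includes selecting $k$ vectors from a fixed frame of size $K$ when $k\log K\le d$.
- An *adaptive* learner may use any measurable function of $\mathcal H_{t-1}$.

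## 4 Scaling with dimension, condition number and accuracy

The following assumption is in force throughout.

**Assumption 1.** We have $d\ge16$, $\kappa\ge6$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a sufficiently small absolute constant.

Define
$$
\Lambda=\frac{m\log\kappa}{\log(2d/m)}\quad\text{for }m\ge1,\qquad \Lambda=0\quad\text{for }m=0 .
$$

**Theorem 1.** *For every $1\le k\le d$, the least number of samples with which an adaptive learner whitens to accuracy $\varepsilon$ is*
$$
\Theta\left(\frac{d^2}{k^2}\Big(\frac d{\varepsilon^2}+\Lambda\Big)\right).
$$
*For $k\le d/2$, the least number for non-adaptive learners, and also for menu learners, is $\Theta\big(\kappa^2d^3/(k^2\varepsilon^2)\big)$.*

The same arguments settle density estimation in this model.

**Corollary 2.** *Let $\delta$ be at most a sufficiently small absolute constant. The least number of samples with which an adaptive learner finds $\mathcal N(0,\hat\Sigma)$ within total variation distance $\delta$ of $\mathcal N(0,\Sigma)$ is*
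$$
\Theta\left(\frac{d^2}{k^2}\Big(\frac{d^2}{\delta^2}+\Lambda\Big)\right).
$$

Both statements are assembled in Appendix A.7 from the results below.

### 4.1 Random projections

We begin with additive estimation of a covariance $M$. Take $b$ samples $z_t\sim\mathcal N(0,M)$ and independent, uniformly random orthogonal projectors $P_t$ of rank $k$. Set
$$
\bar Y=\frac1b\sum_{t=1}^b(P_tz_t)(P_tz_t)^\top,\qquad
\hat M=\frac1\alpha\Big(\bar Y-\frac{\operatorname{tr}\bar Y}{d}I\Big)+\frac{\operatorname{tr}\bar Y}{k}I,
\tag{1}
$$
where
$$
\alpha=\frac{k(dk+d-2)}{d(d-1)(d+2)}\ge\frac{k^2}{d^2}.
$$
The number $\alpha$ is the fraction of the traceless part of $M$ that a random projection retains on average.

**Proposition 3.** *Let $0<\eta\le1$ and $b\ge Cd^3/(k^2\eta^2)$. Then $\|\hat M-M\|\le\eta\|M\|$ with probability at least $1-e^{-d}$.*

The proof is in Appendix A.2. Taking $\eta=\varepsilon/\kappa$ gives the non-adaptive upper bound.

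An adaptive learner can instead maintain a transform $W$, initially $I$, and project the transformed samples $Wx_t$. One *layer* does the following:

1. Estimate $M=W\Sigma W^\top$ by (1) with $\eta=1/100$.
2. Set $\mu=\|\hat M\|/20$ and $H=\hat M+\mu I$.
3. If $H\succeq\frac\mu2I$, replace $W$ by $H^{-1/2}W$. Otherwise keep $W$.

For $k=1$, the matrix $H$ is a multiple of the identity plus $\sum_tg_tw_tw_t^\top$. Here $w_t$ is the $t$-th random direction, and the gain $g_t$ is proportional to the squared response in that direction.

**Theorem 4.** *After $L$ layers,*
$$
\mathbb E\operatorname{cond}(W\Sigma W^\top)\le\tfrac{10}{9}+10^{-L}\kappa .
$$
*Consequently, $C\frac{d^3}{k^2}(\log\kappa+\varepsilon^{-2})$ samples suffice to whiten to accuracy $\varepsilon$.*

Step 3 limits the damage from a failed estimate, so no union bound over layers is needed. For the proof, see Appendix A.3.

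### 4.2 Nearly complete projections

When $k$ is close to $d$, each layer above still uses order $d$ samples. This is wasteful.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for $1\le m\le c_0d$, an adaptive learner whitens to accuracy $\varepsilon$ with $C(d/\varepsilon^2+\Lambda)$ samples.*

A measurement reveals a sample modulo a hidden subspace of dimension $m$. Suppose we know three such subspaces that are well separated in the geometry of $\Sigma^{-1}$. Hiding each in turn then determines $\Sigma$ at a cost independent of $\kappa$.

Complete samples would span such subspaces, but we can only reconstruct samples up to an error in the hidden subspace. We therefore use the reconstructed samples to span the next hidden subspace. Each repetition costs $3m$ samples and multiplies the error by about $\sqrt{m/d}$. The algorithm and its analysis are in Appendix A.4.

### 4.3 Limitations of adaptive projections

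We now show that the terms in $\log\kappa$ are necessary, even for the weaker goal of preconditioning.

**Theorem 6.** *Suppose an adaptive learner preconditions to level $\kappa'\in[1,\kappa]$ with $n$ samples. Let $s=\lfloor m/3\rfloor$.*

*(a) If $m\ge3$, then*
$$
n\ge\frac{s^3}{2k(k+1)}\Big(\log\frac\kappa{\kappa'}-28\Big).
$$

*(b) If $m\ge3$, then*
$$
n\ge s\Big(\frac{\log(\kappa/\kappa')}{\log(1+d/s)}-6\Big).
$$

*(c) If $m\ge1$, then*
$$
n\ge\frac{\log(\kappa/\kappa')}{12\log d}-1 .
$$

Part (a) is tight for $k\le d/2$, part (b) for $3\le m<d/2$, and part (c) for $m\in\{1,2\}$. In particular, **for $k\le d/2$, the cost $d^3/k^2$ must be paid again for every halving of the condition number.**

For (a), we draw $\Sigma=I+\lambda B^\top B$ with a Gaussian matrix $B$ that has an $s$-dimensional kernel. The learner has to locate this kernel. A measurement can be very informative only if it comes close to the kernel. Hardy's inequality shows that coming close requires correspondingly large Fisher information in the current posterior.

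A learner can still locate a few kernel directions much faster than the others. We therefore track the log-determinant of a $d\times d$ information matrix. It grows by at most $k(k+1)/s^2$ per sample in expectation, and it has to grow by order $s\log(\kappa/\kappa')$.

Part (b) uses in addition that the last $s$ samples affect too few directions to help much with the next measurement. For $m\le2$, the required inverse moments are infinite, and we replace Fisher information by a modulus of continuity in total variation. The proofs are in Appendix A.5.

### 4.4 Relation to fixed designs

It remains to determine the dependence on the accuracy, and to compare with learners whose projections are restricted in advance. One construction does both. It applies to the normalized Frobenius error, which is at most the spectral error.

**Theorem 7.** *Suppose a learner achieves $\|\mathcal E\|_F\le\varepsilon\sqrt d$ with $n$ samples.*

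*(a) If it is adaptive, then $n\ge c\,d^3/(k^2\varepsilon^2)$.*

*(b) If it is a menu learner and $k\le d/2$, then $n\ge c\,\kappa^2d^3/(k^2\varepsilon^2)$.*

The reason for (b) is that every entry of the menu typically stays at a constant angle from a random subspace of small variance. The large variances then mask the small ones in every measurement. Thus, **choosing coordinates adaptively is no better than projecting at random.** For the proof, see Appendix A.6.

## 5 Conclusion

We determined the sample complexity of whitening a Gaussian from $k$ adaptive projections per sample, up to absolute constants and for every $k$. Adaptivity does not reduce the factor $d^2/k^2$ caused by compression. Its benefit lies in the condition number: for $k\le d/2$, a multiplicative $\kappa^2$ becomes an additive term in $\log\kappa$. Only complete samples remove $\kappa$ altogether.

Some questions remain open. We have not identified the leading constants, and our bound for menu learners covers only $k\le d/2$. We have also not treated structured covariances, for which adaptivity may improve the dependence on the dimension as well.

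## A Proofs

### A.1 Standard facts

In (F1) and (F2), $Z$ is an $a\times b$ matrix with independent standard normal entries.

**(F1)** We have $\mathbb E\|Z\|^2\le(\sqrt a+\sqrt b)^2+1$. If $a,b\le d$, then $\mathbb P(\|Z\|>4\sqrt d)\le e^{-2d}$. Both follow from $\mathbb E\|Z\|\le\sqrt a+\sqrt b$ (Vershynin, 2018, Section 7.3) and the Gaussian Poincaré and concentration inequalities.

**(F2)** If $b\ge2$ and $p=a-b\ge4$, then for $u\ge1$,
$$
\mathbb P\Big(\sigma_{\min}(Z)^{-1}\ge\frac{e\sqrt a}{p+1}\,u\Big)\le u^{-(p+1)}
$$
(Halko et al., 2011, Proposition 10.4).

**(F3)** Let $0<\eta\le1$. The empirical second moment $S$ of $Cd/\eta^2$ standard normal vectors of dimension at most $d$ satisfies $\|S-I\|\le\eta$ with probability at least $1-e^{-d}$ (Vershynin, 2018, Theorem 4.6.1).

**(F4)** Let $X_t$ be independent, with $\sum_t\mathbb E|X_t|^p\le\frac{p!}2\nu\gamma^{p-2}$ for all integers $p\ge2$. Then
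$$
\mathbb P\Big(\Big|\sum_t(X_t-\mathbb EX_t)\Big|\ge\sqrt{2\nu u}+\gamma u\Big)\le2e^{-u}
$$
(Boucheron et al., 2013, Theorem 2.10).

**(F5)** For positive definite $S,S'$, put $\rho=\min\{1,\|S^{-1/2}S'S^{-1/2}-I\|_F\}$. The total variation distance between $\mathcal N(0,S)$ and $\mathcal N(0,S')$ lies between $\rho/100$ and $3\rho/2$ (Devroye et al., 2018, Theorem 1.1).

### A.2 Proof of Proposition 3

Scale so that $\|M\|=1$. Fix a unit vector $v$ and put $w=|Pv|^2\in[0,1]$, where $P$ is a uniformly random projector of rank $k$. Then
$$
\mathbb Ew=\frac kd,\qquad \mathbb Ew^2=\frac{k(k+2)}{d(d+2)}\le\frac{3k^2}{d^2}.
$$
The matrix $\mathbb E[Pvv^\top P]$ is invariant under orthogonal maps that fix $v$. It therefore equals $\alpha vv^\top+\beta I$, with $\alpha+d\beta=\mathbb Ew$ and $\alpha+\beta=\mathbb Ew^2$. Solving gives the value of $\alpha$ in Section 4.1. The inequality $\alpha\ge k^2/d^2$ is equivalent to $(d-k)(d-2)\ge0$.

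By linearity, $\mathbb E\bar Y=\alpha M+\beta(\operatorname{tr}M)I$ and $\mathbb E\operatorname{tr}\bar Y=\frac kd\operatorname{tr}M$. Hence $\mathbb E\hat M=M$. With $\Delta=\bar Y-\mathbb E\bar Y$,
$$
\|\hat M-M\|\le\Big(\frac2\alpha+\frac dk\Big)\|\Delta\|\le\frac{3d^2}{k^2}\|\Delta\| .
\tag{2}
$$

Let $X_t=(v^\top P_tz_t)^2$. Given $P_t$, this is the square of a centered Gaussian with variance at most $|P_tv|^2$. For $p\ge2$, using $w\le1$,
$$
\mathbb EX_t^p\le2^pp!\,\mathbb Ew^p\le2^pp!\,\frac{3k^2}{d^2}.
$$
So (F4) applies with $\nu=24bk^2/d^2$ and $\gamma=2$.

Take $u=4d$ and a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The norm $\|\Delta\|$ is at most twice the maximum of $|v^\top\Delta v|$ over the net. With probability at least $1-2\cdot9^de^{-4d}\ge1-e^{-d}$, we obtain
$$
\|\Delta\|\le\frac{28k}{\sqrt{bd}}+\frac{16d}b .
$$
By (2), the error is at most $84\sqrt{d^3/(k^2b)}+48d^3/(k^2b)$. This is at most $\eta$ for the stated $b$. ∎

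### A.3 Proof of Theorem 4

Observing $P_tWx_t$ is an admissible measurement, since $P_tW$ has rank $k$. Condition on the past, and let $M$ and $M'$ be the transformed covariances before and after a layer. Scale so that $\|M\|=1$.

Suppose $\|\hat M-M\|\le1/100$. Then $0.0495\le\mu\le0.0505$, so the test in step 3 is passed. Moreover,
$$
M\preceq H\preceq M+0.07I\preceq(1+0.07\operatorname{cond}M)\,M .
$$
Since $M'=H^{-1/2}MH^{-1/2}$, this gives $\operatorname{cond}M'\le1+0.07\operatorname{cond}M$.

In every case, either $M'=M$ or $\frac\mu2I\preceq H\preceq21\mu I$, where $\mu>0$ almost surely. So $\operatorname{cond}M'\le42\operatorname{cond}M$ always holds. Proposition 3 yields
$$
\mathbb E[\operatorname{cond}M'\mid M]\le1+(0.07+42e^{-d})\operatorname{cond}M\le1+\tfrac1{10}\operatorname{cond}M .
$$
Iterating proves the first claim.

Take $L=\lceil\log_{10}\kappa\rceil$. By Markov's inequality, the final $M$ has condition number at most $22$ with probability at least $0.9$. Apply (1) once more with $\eta=\varepsilon/22$. If both steps succeed, then $\|\hat M-M\|\le\varepsilon\lambda_{\min}(M)$. The output $\hat\Sigma=W^{-1}\hat MW^{-\top}$ then satisfies $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$. Each layer uses $Cd^3/k^2$ samples, and the last estimate uses $Cd^3/(k^2\varepsilon^2)$. ∎

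### A.4 Proof of Theorem 5

We will choose $c_0\le1/16$. The algorithm has three stages.

**Stage 1: whiten one marginal.** Observe the first $k$ coordinates of $Cd$ samples, and let $\hat S$ be their empirical second moment. Put $Q=\hat S^{-1/2}[\,I_k\;\;0\,]\in\mathbb R^{k\times d}$. By (F3), with probability at least $1-e^{-d}$,
$$
\tfrac12I\preceq Q\Sigma Q^\top\preceq2I,\qquad\|\hat S\|\le2\kappa .
\tag{3}
$$
We condition on an outcome satisfying (3) and write $\tilde Q=Q\Sigma^{1/2}$. For a matrix $E$ with $d$ rows, define $\chi(E)=\|\Sigma^{-1/2}E\|$. The learner knows neither $\tilde Q$ nor $\chi$.

**Stage 2: improve the hidden subspace.** We maintain $E\in\mathbb R^{d\times m}$ such that $U=QE$ has orthonormal columns. Initially, $E$ consists of the first $m$ columns of $[\,I_k\;\;0\,]^\top\hat S^{1/2}$. Then $\chi(E)\le\sqrt{2\kappa}\le\kappa$.

Since $U^\top QE=I_m$, the matrix $R=I-EU^\top Q$ is a projection of rank $k$. So $Rx$ is an admissible measurement. In one round, take $3m$ fresh samples as the columns of $X$, observe $X'=RX$, and set
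$$
F=X'\big((QX')^\top QX'\big)^{-1/2}\in\mathbb R^{d\times3m}.
$$
Then $QF$ has orthonormal columns. The new $E$ consists of the first $m$ columns of $F$, so its value of $\chi$ is at most $\chi(F)$.

To analyze a round, write $X=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Then
$$
\Sigma^{-1/2}X'=Z-\Sigma^{-1/2}E\,U^\top\tilde QZ,\qquad QX'=(I-UU^\top)\tilde QZ .
$$
It follows that
$$
\chi(F)\le\frac{\|Z\|+\chi(E)\,\|U^\top\tilde QZ\|}{\sigma_{\min}(QX')} .
\tag{4}
$$

We bound the three random quantities in (4), given $E$.

- By (F1), $\mathbb E\|Z\|^2\le Cd$.
- The matrix $U^\top\tilde Q$ has $m$ rows and norm at most $\sqrt2$. By (F1), $\mathbb E\|U^\top\tilde QZ\|^2\le Cm$.
- By (3), the matrix $(I-UU^\top)\tilde Q$ has $d-2m$ nonzero singular values, each at least $1/\sqrt2$. So $\sqrt2\,\sigma_{\min}(QX')$ is at least the least singular value of a $(d-2m)\times3m$ standard Gaussian matrix. As $d-5m\ge d/2$, (F2) gives $\mathbb E\,\sigma_{\min}(QX')^{-2}\le C/d$. In particular, $F$ is almost surely well defined.

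Applying Cauchy–Schwarz to (4) gives an absolute constant $C_1$ with
$$
\mathbb E[\chi(F)\mid E]\le C_1+C_1\sqrt{m/d}\;\chi(E).
$$
Set $c_0=\min\{1/16,C_1^{-4}\}$. Then $C_1\sqrt{m/d}\le(m/d)^{1/4}\le1/2$. After $L=\lceil4\log\kappa/\log(d/m)\rceil$ rounds, we have $\mathbb E\chi(F)\le2C_1+1$. Hence $\chi(F)\le C$ with probability at least $0.9$. This stage uses $3mL\le C(d+\Lambda)$ samples.

**Stage 3: combine three marginals.** Split the last $F$ into blocks $E_1,E_2,E_3$ of $m$ columns each. Define
$$
\Pi_i=E_i(QE_i)^\top Q\quad(i=1,2,3),\qquad\Pi_0=I-\Pi_1-\Pi_2-\Pi_3 .
$$
Because $QF$ has orthonormal columns, these are projections with $\Pi_i\Pi_j=0$ for $i\ne j$. For $i\ge1$, we have $\|\Sigma^{-1/2}\Pi_i\Sigma^{1/2}\|\le\sqrt2\,\chi(F)$. So if $\chi(F)\le C$, all four conjugated projections have norm at most an absolute constant.

For each $l\in\{1,2,3\}$, take $b$ fresh samples and observe $(I-\Pi_l)x$. This measurement has rank $k$, and it reveals $\Pi_ix$ for every $i\neq l$. Let $S_l$ be the empirical second moment of the complete samples in batch $l$.

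For each pair $i,j\in\{0,1,2,3\}$, let $l(i,j)$ be the least element of $\{1,2,3\}\setminus\{i,j\}$. The learner can compute the symmetric matrix
$$
\hat\Sigma=\sum_{i,j=0}^3\Pi_iS_{l(i,j)}\Pi_j^\top .
$$
Since $\Sigma=\sum_{i,j}\Pi_i\Sigma\Pi_j^\top$,
$$
\|\mathcal E\|\le\Big(\sum_{i=0}^3\|\Sigma^{-1/2}\Pi_i\Sigma^{1/2}\|\Big)^2\max_l\|\Sigma^{-1/2}S_l\Sigma^{-1/2}-I\| .
$$
By (F3), taking $b=Cd/\varepsilon^2$ makes this at most $\varepsilon$. The total failure probability is at most $0.1+4e^{-d}<1/3$. ∎

### A.5 Proof of Theorem 6

#### A Hardy inequality

Call a density $p$ on a Euclidean space *regular* if it is positive, continuously differentiable, bounded by a multiple of a Gaussian density, and its score $\nabla\log p$ grows at most polynomially. Conditioning on an affine subspace preserves regularity.

**Lemma 8.** *Let $\theta$ have a regular density with score $G$. Let $Y=Y(\theta)\in\mathbb R^{a\times b}$ be affine in $\theta$, with $a\ge b+2$. Let $\Gamma$ be a linear map such that $Y(\theta+\Gamma h)=Y(\theta)+h$ for all $h\in\mathbb R^{a\times b}$. Then*
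$$
(a-b-1)^2\;\mathbb E\operatorname{tr}\big[(Y^\top Y)^{-1}\big]\le\mathbb E\|\Gamma^*G\|_F^2 .
$$

*Proof.* For $\tau>0$, let $R=(Y^\top Y+\tau I)^{-1}$ and $h(Y)=YR$. The derivative of $h$ in direction $V$ is
$$
VR-YRY^\top VR-YRV^\top YR .
$$
As linear maps of $V$, the three terms have traces $a\operatorname{tr}R$, $\operatorname{tr}(YRY^\top)\operatorname{tr}R$ and $\|h\|_F^2$. We have $\operatorname{tr}(YRY^\top)\le b$ and $\|h\|_F^2\le\operatorname{tr}R$. Therefore
$$
\operatorname{div}h\ge(a-b-1)\operatorname{tr}R .
$$
The vector field $\theta\mapsto\Gamma h(Y(\theta))$ is bounded, has a bounded derivative, and has divergence $(\operatorname{div}h)(Y)$. Integration by parts and Cauchy–Schwarz give
$$
(a-b-1)\,\mathbb E\operatorname{tr}R\le-\mathbb E\langle\Gamma^*G,h\rangle\le\big(\mathbb E\|\Gamma^*G\|_F^2\big)^{1/2}\big(\mathbb E\operatorname{tr}R\big)^{1/2}.
$$
Rearrange and let $\tau\downarrow0$ by monotone convergence. ∎

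We also need the score of one observation. For $y\sim\mathcal N(0,S)$ in $\mathbb R^k$, the gradient of the log-likelihood with respect to $S$ is $N/2$, where
$$
N=S^{-1/2}(zz^\top-I)S^{-1/2},\qquad z=S^{-1/2}y,\qquad\mathbb E(zz^\top-I)^2=(k+1)I .
\tag{5}
$$

#### The prior for parts (a) and (b)

Put $r=d-s$. Then $r\ge2d/3$, $r-2\ge d/2$ and $r-k-1\ge s\ge1$. Let $B\in\mathbb R^{r\times d}$ be standard Gaussian, and set
$$
\Sigma=I+\lambda B^\top B,\qquad\lambda=\frac{\kappa-1}{16d}.
$$
We run the learner on this $\Sigma$, whether or not it lies in $\mathcal C_\kappa$. By (F1), it does with probability at least $1-e^{-2d}$. So the learner succeeds with probability at least $1/2$.

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\hat\Sigma$, ordered by increasing eigenvalue. On success, some $\omega>0$ satisfies $\Sigma\preceq\omega\hat\Sigma\preceq\kappa'\Sigma$. The $s$ smallest eigenvalues of $\Sigma$ equal $1$, so the min-max principle gives $u_i^\top\Sigma u_i\le\omega\,u_i^\top\hat\Sigma u_i\le\kappa'$ for $i\le s$. Since $(\kappa'-1)/(\kappa-1)\le\kappa'/\kappa$, we obtain
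$$
\mathbb P\Big(\max_{i\le s}|Bu_i|^2\le16d\,\frac{\kappa'}\kappa\Big)\ge\frac12 .
\tag{6}
$$

Let $p_t$ be the posterior density of $B$ given $\mathcal H_t$. It is proportional to the prior times the Gaussian likelihoods of $y_1,\dots,y_t$. It is regular because $\Sigma\succeq I$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$ and define
$$
G_t=\nabla\log p_t(B)\in\mathbb R^{r\times d},\qquad J_t=\mathbb E_t[G_t^\top G_t]\in\mathbb R^{d\times d}.
$$
Then $J_0=rI$.

**The information in one sample.** Write $A=A_{t+1}$, $Y=BA$ and $S=I+\lambda Y^\top Y$. By (5), $G_{t+1}=G_t+g$ with $g=\lambda YNA^\top$. Given $B$ and $\mathcal H_t$, the increment $g$ has mean zero. Using $\lambda Y^\top Y\preceq S$ twice,
$$
\mathbb E[g^\top g\mid B,\mathcal H_t]\preceq\lambda A\,\mathbb E[NSN\mid B,\mathcal H_t]\,A^\top=(k+1)\lambda AS^{-1}A^\top\preceq(k+1)A(Y^\top Y)^{-1}A^\top .
$$
The third expression is bounded, so all $G_t$ are square integrable. The cross terms between $G_t$ and $g$ vanish in expectation, and hence
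$$
\mathbb E_tJ_{t+1}\preceq J_t+(k+1)\,\mathbb E_t\big[A(Y^\top Y)^{-1}A^\top\big].
\tag{7}
$$

**The information needed to approach the kernel.** For a unit vector $u$, apply Lemma 8 to $p_t$ with $Y=Bu$ and $\Gamma h=hu^\top$. This shows $u^\top J_tu>0$, so $J_t$ is invertible.

Next, let $V\in\mathbb R^{d\times j}$ be $\mathcal H_t$-measurable of rank $j\le r-2$. We claim that
$$
\operatorname{tr}\Big(J_t^{-1}\,\mathbb E_t\big[V(V^\top B^\top BV)^{-1}V^\top\big]\Big)\le\frac j{(r-j-1)^2}.
\tag{8}
$$
The left side depends only on the column space of $V$, so we may assume $V^\top J_t^{-1}V=I_j$. It then equals $\mathbb E_t\operatorname{tr}[(V^\top B^\top BV)^{-1}]$. Apply Lemma 8 with $Y=BV$ and $\Gamma h=hV^\top J_t^{-1}$. We have
$$
\mathbb E_t\|\Gamma^*G_t\|_F^2=\mathbb E_t\|G_tJ_t^{-1}V\|_F^2=\operatorname{tr}(V^\top J_t^{-1}V)=j,
$$
which proves (8).

For an $\mathcal H_t$-measurable unit vector $u$, the case $j=1$ and Cauchy–Schwarz give
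$$
(r-2)^2\,\mathbb E_t|Bu|^{-2}\le\frac1{u^\top J_t^{-1}u}\le u^\top J_tu .
\tag{9}
$$

#### Proof of part (a)

Let $v_1,\dots,v_d$ be any $\mathcal H_t$-measurable orthonormal basis. Hadamard's inequality gives $\det J_t^{-1}\le\prod_iv_i^\top J_t^{-1}v_i$. By (9) and Jensen's inequality,
$$
\log\det J_t\ge\sum_{i=1}^d\mathbb E_t\log\frac{(r-2)^2}{|Bv_i|^2}.
\tag{10}
$$
Taking a fixed basis and using $\mathbb E\operatorname{tr}J_t<\infty$, we see that $\log\det J_t$ is integrable.

By concavity of $\log\det$, followed by (7) and (8) with $V=A_{t+1}$,
$$
\mathbb E_t\log\det J_{t+1}\le\log\det J_t+\operatorname{tr}\big(J_t^{-1}(\mathbb E_tJ_{t+1}-J_t)\big)\le\log\det J_t+\frac{k(k+1)}{s^2}.
$$
Sum over $t$, and use (10) at time $n$ with the basis $u_1,\dots,u_d$. Since $\log\det J_0=d\log r$ and $2d\log\frac r{r-2}\le\frac{4d}{r-2}\le8$,
$$
\frac{nk(k+1)}{s^2}\ge\sum_{i=1}^d\mathbb E\log\frac r{|Bu_i|^2}-8 .
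\tag{11}
$$

For the $r$ indices $i>s$, we use $\sum_i|Bu_i|^2=\|B\|_F^2$ and $\mathbb E\|B\|_F^2=rd$. By Jensen's inequality, their total contribution to the sum is at least $-r\log(d/r)\ge-s$.

For $i\le s$, put $Z_i=|Bu_i|^2/(16d)$. By (F1), $\mathbb EZ_i\le\mathbb E\|B\|^2/(16d)\le1$. On the event in (6), we have $\log Z_i\le-\log(\kappa/\kappa')$. Off that event, we use $\log Z_i\le Z_i$. Thus $\mathbb E\log Z_i\le1-\frac12\log(\kappa/\kappa')$. As $16d/r\le24$,
$$
\mathbb E\log\frac r{|Bu_i|^2}\ge\frac12\log\frac\kappa{\kappa'}-1-\log24 .
$$
Inserting both bounds in (11) gives
$$
\frac{nk(k+1)}{s^2}\ge s\Big(\frac12\log\frac\kappa{\kappa'}-2-\log24\Big)-8\ge\frac s2\Big(\log\frac\kappa{\kappa'}-28\Big).
$$
This proves (a). ∎

#### Proof of part (b)

Let $\mathcal I_t=\mathbb E\|G_t\|_F^2=\mathbb E\operatorname{tr}J_t$. We claim that
$$
\mathcal I_{t+1}-\mathcal I_t\le\frac d{s^2}\,\mathcal I_{t_0}\qquad\text{whenever }t_0\le t<\min\{t_0+s,n\}.
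\tag{12}
$$

Realize the samples as $x_j=\sqrt\lambda B^\top\xi_j+\zeta_j$, with independent standard normal vectors $\xi_j\in\mathbb R^r$ and $\zeta_j\in\mathbb R^d$. Condition on $\mathcal H_{t_0}$ and on $(\xi_j,\zeta_j)$ for $t_0<j\le t$. These vectors are independent of $(B,\mathcal H_{t_0})$, so $B$ still has density $p_{t_0}$.

There are at most $s-1$ such indices $j$. Choose $O\in\mathbb R^{r\times(r-s+1)}$ with orthonormal columns that are orthogonal to all these $\xi_j$. Condition further on $(I-OO^\top)B$. This fixes $x_{t_0+1},\dots,x_t$, and therefore fixes $A=A_{t+1}$.

The remaining variable $B'=O^\top B$ has a regular conditional density with score $O^\top G_{t_0}$. Apply Lemma 8 to $Y'=B'A$ with $\Gamma h=hA^\top$. Here $(r-s+1)-k-1=m-2s\ge s$. Also, $Y^\top Y\succeq Y'^\top Y'$ for $Y=BA$. After removing the conditioning,
$$
\mathbb E\operatorname{tr}\big[(Y^\top Y)^{-1}\big]\le\frac1{s^2}\,\mathbb E\|O^\top G_{t_0}A\|_F^2\le\frac{\mathcal I_{t_0}}{s^2}.
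$$
Taking the trace in (7) and using $k+1\le d$ proves (12).

By (12), a block of at most $s$ samples multiplies $\mathcal I_t$ by at most $1+d/s$. Since $\mathcal I_0=rd$,
$$
\mathcal I_n\le d^2(1+d/s)^{n/s+1}.
$$
In the other direction, (9) and (6) give
$$
\mathcal I_n\ge\sum_{i\le s}\mathbb E\,u_i^\top J_nu_i\ge s\,(r-2)^2\,\frac{\kappa}{32d\kappa'}\ge\frac{sd}{128}\,\frac\kappa{\kappa'} .
$$
Hence $(n/s+1)\log(1+d/s)\ge\log(\kappa/\kappa')-\log(128d/s)$. As $d/s\ge3$, we have $\log(128d/s)\le5\log(1+d/s)$, and (b) follows. ∎

#### Proof of part (c)

A learner can ignore measurements, so we may assume $k=d-1$. Let $\theta\sim\mathcal N(0,I_d)$ and
$$
\Sigma(\theta)=I+\lambda(|\theta|^2I-\theta\theta^\top),\qquad\lambda=\frac{\kappa-1}{16d}.
$$
As before, the learner succeeds with probability at least $1/2$. For a unit vector $v$,
$$
v^\top\Sigma(\theta)v=1+\lambda\operatorname{dist}(\theta,\mathbb Rv)^2 .
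\tag{13}
$$

Let $\pi_t$ be the joint law of $(\theta,\mathcal H_t)$, and let $\pi_t^h$ be that of $(\theta-h,\mathcal H_t)$. Define
$$
K_t=\sup_{h\ne0}\frac{\operatorname{TV}(\pi_t,\pi_t^h)}{\sqrt{|h|}} .
$$
Shifting a standard Gaussian by $h$ changes it by at most $\min\{1,|h|\}$ in total variation. So $K_0\le1$.

**Small inner products are unlikely.** We claim that every $\mathcal H_t$-measurable unit vector $w$ satisfies
$$
\mathbb P(|\theta^\top w|\le u)\le2d^{5/4}K_t\sqrt u\qquad\text{for all }u>0 .
\tag{14}
$$
After a measurable change of the sign of $w$, the events $\Omega_i=\{w_i\ge d^{-1/2}\}$ cover the probability space. Let $h$ be $3u\sqrt d$ times the $i$-th basis vector. On $\Omega_i$, the inequality $\theta^\top w\le u$ implies $(\theta-h)^\top w<-u$. Therefore
$$
\mathbb P(\Omega_i,\ \theta^\top w\le u)\le\mathbb P(\Omega_i,\ \theta^\top w<-u)+\operatorname{TV}(\pi_t,\pi_t^h).
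$$
So $\mathbb P(\Omega_i,\ |\theta^\top w|\le u)\le2d^{1/4}K_t\sqrt u$. Summing over $i$ proves (14).

**One observation.** Let $w$ be a unit normal of the column space of $A_{t+1}$, and put $\eta=|h|/|\theta^\top w|$. For unit vectors $v\perp w$, the distance in (13) is at least $|\theta^\top w|$. It is also $1$-Lipschitz in $\theta$. If $\eta\le1$, the covariances $S$ and $S'$ of the observation under $\theta$ and $\theta+h$ therefore satisfy
$$
(1-\eta)^2S\preceq S'\preceq(1+\eta)^2S .
$$
By (F5), the two laws of the observation are within $\min\{1,5\sqrt d\,\eta\}$ in total variation. This bound is trivial for $\eta>1$.

Given a first coordinate $\theta$ and a history, the next observation is generated from $\Sigma(\theta)$ under $\pi_{t+1}$, and from $\Sigma(\theta+h)$ under $\pi_{t+1}^h$. With $a=5\sqrt d\,|h|$, the triangle inequality and (14) give
$$
\begin{aligned}
\operatorname{TV}(\pi_{t+1},\pi_{t+1}^h)
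&\le\operatorname{TV}(\pi_t,\pi_t^h)+\mathbb E\min\{1,a/|\theta^\top w|\}\\
&\le K_t\sqrt{|h|}+\int_0^12d^{5/4}K_t\sqrt{a/q}\;\mathrm dq\\
&\le10d^{3/2}K_t\sqrt{|h|}.
\end{aligned}
$$
As $d\ge16$, it follows that $K_n\le d^{3n}$.

**Conclusion.** Let $u_1,u_2$ be orthonormal eigenvectors for the two smallest eigenvalues of $\hat\Sigma$. On success, $u_1^\top\Sigma u_1\le\kappa'$, by the argument used for (6). By (13),
$$
|\theta^\top u_2|\le\operatorname{dist}(\theta,\mathbb Ru_1)\le4\sqrt{d\kappa'/\kappa}.
$$
Now (14) yields $\frac12\le4d^{3n+3/2}(\kappa'/\kappa)^{1/4}$. Thus $(\kappa/\kappa')^{1/4}\le d^{3n+3}$, which is (c). ∎

### A.6 Proof of Theorem 7

**The prior.** In this proof, let $s=\lfloor d/4\rfloor$ and $r=d-s$. Let $B\in\mathbb R^{r\times d}$ and $Z\in\mathbb R^{d\times d}$ be independent standard Gaussian matrices, and put
$$
\Theta=\frac{Z+Z^\top}{8\sqrt d}.
$$
On the space of symmetric matrices with the Frobenius inner product, $\Theta$ is an isotropic Gaussian with variance $1/(16d)$ per coordinate. The expected squared norm of its score is $16d\cdot d(d+1)/2\le16d^3$.

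Fix a smooth function $\varphi:\mathbb R\to[1,5]$ with $|\varphi'|\le1$ and $\varphi(x)=3+x$ on $[-1,1]$. Set
$$
\Sigma=\varphi(\Theta)+\lambda B^\top B,\qquad\lambda=\frac{\kappa-5}{16d}\ge\frac\kappa{96d}.
$$
By (F1), we have $\Sigma\in\mathcal C_\kappa$ and $\|\Theta\|\le1$ with probability at least $1-2e^{-2d}$. So with probability at least $1/2$, both $\|\Theta\|\le1$ and $\|\mathcal E\|_F\le\varepsilon\sqrt d$ hold. Call this the good event.

**The available information.** Let $G$ be the score of the posterior of $\Theta$ given $B$ and $\mathcal H_n$. This posterior is regular.

In an eigenbasis of $\Theta$, the derivative of $\Theta\mapsto\varphi(\Theta)$ multiplies each entry by a divided difference of $\varphi$ (Bhatia, 1997, Theorem V.3.3). It is therefore a contraction in the Frobenius norm. Write $S_t=A_t^\top\Sigma A_t$. By (5), the score of observation $t$ with respect to $\Theta$ has conditional mean zero and conditional second moment at most $\frac14k(k+1)\|S_t^{-1}\|^2$.

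The prior score and these increments are mutually orthogonal, and they sum to $G$. Hence
$$
\mathbb E\|G\|_F^2\le16d^3+nk^2\beta,\qquad\beta=\max_{t\le n}\mathbb E\|S_t^{-1}\|^2 .
\tag{15}
$$

**The required information.** Let $\Pi$ be the orthogonal projector onto $\ker B$, and set
$$
Y=\Pi(\Theta+3I-\hat\Sigma)\Pi .
$$
The symmetric matrices supported on $\ker B$ form a space of dimension $a=s(s+1)/2$. Since $s\ge\max\{4,d/5\}$, we have $a-2\ge d^2/50$.

Given $B$ and $\mathcal H_n$, regard $Y$ as a vector in this space. Apply Lemma 8 with $b=1$ and with $\Gamma$ the inclusion map. After averaging,
$$
(a-2)^2\,\mathbb E\|Y\|_F^{-2}\le\mathbb E\|G\|_F^2 .
$$
On the good event,
$$
Y=\Pi(\Sigma-\hat\Sigma)\Pi=-\Pi\Sigma^{1/2}\mathcal E\,\Sigma^{1/2}\Pi .
$$
Since $\|\Sigma^{1/2}\Pi\|^2=\|\Pi\varphi(\Theta)\Pi\|\le5$, this gives $\|Y\|_F^2\le25\varepsilon^2d$. Together with (15),
$$
\frac{c\,d^3}{\varepsilon^2}\le16d^3+nk^2\beta .
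$$
For sufficiently small $\varepsilon_0$, we conclude that
$$
n\ge\frac{c\,d^3}{k^2\varepsilon^2\beta}.
\tag{16}
$$

**Part (a).** Every $S_t$ satisfies $S_t\succeq I$, so $\beta\le1$.

**Part (b).** Condition on the seed, which fixes the menus independently of $B$. Extend each matrix $A$ in the menu for round $t$ to a matrix $A'$ with $\lfloor d/2\rfloor$ orthonormal columns. Then $\sigma_{\min}(BA)\ge\sigma_{\min}(BA')$, and $BA'$ is standard Gaussian.

Apply (F2) with $p=r-\lfloor d/2\rfloor\ge d/4\ge4$, noting that $e\sqrt r/(p+1)\le4e/\sqrt d$. A union bound over the menu gives, for $u\ge1$,
$$
\mathbb P\Big(\max_A\sigma_{\min}(BA)^{-1}\ge\frac{4e^5}{\sqrt d}\,u\Big)\le e^d(e^4u)^{-(p+1)}\le u^{-5}.
$$
Therefore $\mathbb E\max_A\sigma_{\min}(BA)^{-4}\le C/d^2$. Whichever entry the learner selects, $\|S_t^{-1}\|\le\lambda^{-1}\sigma_{\min}(BA_t)^{-2}$. Hence $\beta\le C/(\lambda d)^2\le C/\kappa^2$, and (16) proves the claim. ∎

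### A.7 Proofs of Theorem 1 and Corollary 2

**Adaptive upper bound.** For $m=0$, use (F3). For $1\le m\le c_0d$, use Theorem 5. For $m>c_0d$, we have $\Lambda\ge c\,d\log\kappa$, so Theorem 4 gives the claimed bound.

**Adaptive lower bound.** Accuracy $\varepsilon$ implies $\|\mathcal E\|_F\le\varepsilon\sqrt d$. By Theorem 7(a),
$$
n\ge\frac{c\,d^3}{k^2\varepsilon^2}.
\tag{17}
$$
It also implies preconditioning to level $\kappa'=3$. Apply Theorem 6(a) if $k\le d/2$, Theorem 6(b) if $3\le m<d/2$, and Theorem 6(c) if $m\in\{1,2\}$. In the first two cases, $m/5\le s\le m/3$. Each case gives
$$
n\ge c\,\frac{d^2}{k^2}\Lambda-C\,\frac{d^3}{k^2},
\tag{18}
$$
which is trivially true for $m=0$. By (17), the subtracted term is at most a constant multiple of $n$. So $n\ge c\,d^2\Lambda/k^2$, and combining this with (17) proves the lower bound.

**Non-adaptive and menu learners.** Proposition 3 with $\eta=\varepsilon/\kappa$ gives $\|\hat\Sigma-\Sigma\|\le\varepsilon$, and hence $\|\mathcal E\|\le\varepsilon$. Every non-adaptive learner is a menu learner, so Theorem 7(b) gives the matching lower bound for both classes. This proves Theorem 1.

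**Total variation.** By (F5), whitening to accuracy $\delta/(2\sqrt d)$ gives total variation distance at most $\delta$. This proves the upper bound in Corollary 2.

Conversely, let $\delta\le\varepsilon_0/100$. By (F5), distance at most $\delta$ implies $\|\mathcal E\|_F\le100\delta\le1/2$. Theorem 7(a) with $\varepsilon=100\delta/\sqrt d$ gives $n\ge c\,d^4/(k^2\delta^2)$. The learner also preconditions to level $3$, so (18) holds. Combining the two bounds as above proves Corollary 2. ∎
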